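# How Constant Must the Nullspace Be? The Order of the Proximal Newton Method over All Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Constant Nullspace Strong Convexity (CNSC), the Proximal Newton method converges quadratically despite a singular Hessian, whatever the convex regularizer. We ask which losses admit such a guarantee, and what replaces it for the others. For a convex loss that is analytic near the unique solution, the answer depends on one integer: the order $k$ of the first derivative of the loss that varies along the nullspace of its Hessian. The worst case over all regularizers is no better than linear if $k=1$, superlinear of order one if $k=2$, of order exactly $3/2$ if $k=3$, and at least quadratic if $k\ge4$. The positive results need no error bound. The square-root loss has $k=2$, and its worst-case error after $t$ iterations is $t^{-(1+o(1))t}$. With a nuclear norm penalty, its order can be exactly $4/3$. We also prove converses to the CNSC theorem for losses that are smooth on the whole space or have Hessians of constant rank.

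## 1 Introduction

Many high-dimensional estimators minimize $F=f+h$, where the loss $f$ is smooth and convex and the regularizer $h$ is convex. The Proximal Newton method (Prox-Newton) replaces $f$ by its quadratic model and keeps $h$ exact. Its standard analysis assumes a positive definite Hessian [2], which is unavailable when parameters outnumber samples. Yen, Hsieh, Ravikumar and Dhillon [1] showed that quadratic convergence survives if $f$ is strongly convex on a fixed subspace and constant along its complement. They called this condition CNSC; see [3] for a quasi-Newton version. The condition concerns the loss alone, so $F$ may be arbitrarily flat around its minimizer.

Other analyses of singular problems place a condition on $F$. Strong metric subregularity gives quadratic convergence [4]. Damped variants converge superlinearly under the Luo–Tseng error bound [5] or under Hölderian error bounds [6, 7]. Results of the latter kind must restrict the Hölder exponent, since Newton's method is only linear on $x^4$. For the square-root Lasso [8], whose Hessian has a moving nullspace, quadratic convergence is known under statistical assumptions on the design [9]. To our knowledge, it has not been asked whether a constant nullspace is necessary for a guarantee that covers every regularizer.

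In this paper we answer that question and determine the order of convergence when the nullspace moves. Let $\bar x$ be the solution and let $\Delta_t=F(x_t)-F(\bar x)$. Let $k$ be the lowest order of a derivative of $f$ that is not constant on $\bar x+\ker\nabla^2f(\bar x)$. We prove the following classification.

| Index | For every regularizer | For some regularizer |
|---|---|---|
| $k=1$ | no superlinear guarantee | only linear convergence |
| $k=2$ | $\Delta_{t+1}=o(\Delta_t)$ | $\Delta_t=t^{-(1+o(1))t}$ |
| $k=3$ | $\Delta_{t+1}\le C\Delta_t^{3/2}$ | order exactly $3/2$ |
| $k\ge4$ | $\Delta_{t+1}\le C\Delta_t^2$ | |

CNSC is the case $k=\infty$. Each lower bound holds for *every* loss with the given index. If $k\ge2$ and $F$ grows at least like $\|x-\bar x\|^p$, the order improves to $\min\{2,kp/(2p-2)\}$, with no upper restriction on $p$. The classification is local. Unlike [5, 6, 7], it assumes a unique minimizer and exact subproblem solutions.

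Several of our tools are classical. The condition $k\ge2$ says that the loss, minus its tangent plane, has the Morse–Bott property, which is used in [10] for smooth minimization. Our regularizers are built by convex interpolation, an idea from [12, §24] that also underlies worst-case analyses [13] and other counterexamples [14]. One step uses the arithmetic–geometric mean inequality as in quasi-Newton theory [15].

Section 2 defines the index and the method. Sections 3 and 4 prove the upper and lower bounds, and Section 5 gives the converses to the CNSC theorem. Section 6 works out examples. The lemmas are proved in the appendix.

## 2 Preliminaries

We consider

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x), \tag{1}$$

where $f$ and $h$ are closed proper convex functions and $f$ is real analytic near a given point $\bar x$. Write $g=\nabla f$ and $H=\nabla^2f$. We call $h$ *admissible* if $\bar x$ is the unique minimizer of (1).

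Moving an affine function from $f$ to $h$ does not change Prox-Newton. We may therefore normalize so that

$$\bar x=0,\qquad g(0)=0,\qquad f(0)=h(0)=0,\qquad f\ge0,\quad h\ge0. \tag{2}$$

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 The Nullspace Index

Consider the square-root loss $\|Ax-b\|$, where $A$ has full row rank $n\ge2$. At a point with residual $e\ne0$, its gradient and Hessian are

$$\frac{A^Te}{\|e\|}\qquad\text{and}\qquad\frac1{\|e\|}A^T\Big(I-\frac{ee^T}{\|e\|^2}\Big)A. \tag{3}$$

The nullspace $\{v:Av\in\mathbb Re\}$ depends on the point, so CNSC fails. A small move along this nullspace leaves the gradient unchanged but can rescale the Hessian. Under CNSC, such a move changes no derivative at all. This suggests counting the derivatives that stay fixed.

Let $\mathcal N=\ker H(0)$ and $\mathcal T=\mathcal N^\perp$. Write $x=z+y$ with $z\in\mathcal T$ and $y\in\mathcal N$. Subscripts $z,y$ denote the corresponding blocks of $g$ and $H$.

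**Definition 1** (Nullspace Index). *The index $k$ of $f$ at $\bar x$ is the least $j\ge1$ for which $D^jf$ is not constant on $\bar x+\mathcal N$ near $\bar x$. If there is no such $j$, then $k=\infty$.*

By analyticity, $k=\infty$ exactly when $f(z+y)=f(z)$ near $0$, which is local CNSC.

If $H$ has constant rank near $0$, then $k\ge2$, a classical fact (compare [11]). Indeed, $\{g=0\}$ is then locally a manifold with tangent space $\mathcal N$ at $0$. It is also convex, so it agrees with $\mathcal N$ near $0$.

For $v\in\mathcal N$, let $G_v$ be the symmetric matrix $D^3f(0)[v,\cdot,\cdot]$.

**Lemma 1.** *Let $k\ge2$ and $\ell=\min\{k,4\}$. There are $m>0$ and a closed ball $B$ around $0$, of radius at most $1/2$, on which the following hold.*

1. *$H_{zz}\succeq mI$, $\ f(x)\asymp\|z\|^2$, and $\|g_z-H_{zz}z\|\le C\|z\|^2$.*
2. *$\|g_y\|+\|H_{yy}\|\le C\|z\|^\ell$ and $\|H_{zy}\|\le C\|z\|^{\ell-1}$.*
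3. *For unit $v\in\mathcal N$, the matrix $G_v$ vanishes on $\mathcal N$, and*
$$\langle g,v\rangle=\tfrac12z^TG_vz+O(\|x\|\|z\|^2),\qquad H_{zy}v=G_vz+O(\|x\|\|z\|).$$

### 2.2 Proximal Newton Method

Up to an additive constant, the quadratic model of $f$ at $x$ is

$$Q_x(x')=\langle g(x)-H(x)x,\ x'\rangle+\tfrac12x'^TH(x)x'.$$

A *run* of Prox-Newton is any sequence with $x_{t+1}\in\arg\min(Q_{x_t}+h)$. Equivalently,

$$\rho_{t+1}:=-g(x_t)-H(x_t)(x_{t+1}-x_t) \tag{4}$$

belongs to $\partial h(x_{t+1})$. Under (2), $\Delta_t=F(x_t)$. A convergent run is *superlinear* if $\Delta_{t+1}=o(\Delta_t)$. It has *order at least $\omega$* if $\Delta_{t+1}\le C\Delta_t^\omega$ for large $t$.

**Lemma 2.** *In the setting of Lemma 1, all $x,x'\in B$ satisfy*

$$Q_x(x')\ge\frac m4\|z'\|^2-C\,\mathcal E(x,x'),\qquad \mathcal E(x,x'):=\|z\|^4+\|z\|^{2\ell-2}\|y\|^2+\|z\|^\ell\|y'\|. \tag{5}$$

The last term of $\mathcal E$ explains the classification. The model has a spurious slope of size $\|z\|^k$ along $\mathcal N$. A regularizer can couple motion along $\mathcal N$ to motion along $\mathcal T$, where a displacement $z'$ costs about $\|z'\|^2$. The two effects balance at $\|z'\|\approx\|z\|^{k/2}$.

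## 3 Convergence for Every Regularizer

**Theorem 1** (Upper Bounds). *Let $k\ge2$, $\ell=\min\{k,4\}$, and let $h$ be admissible. If $x_0$ is close enough to $\bar x$, then all subproblems have solutions and every run converges to $\bar x$. Moreover:*

*(a) $\Delta_{t+1}=o(\Delta_t)$ and $\|z_{t+1}\|=o(\|z_t\|)$.*

*(b) $\Delta_{t+1}\le C\Delta_t^{\ell/2}$ and $\|z_{t+1}\|\le C\|z_t\|^{\ell/2}$, with $C$ independent of $h$.*

*(c) Suppose that, for some $p\ge2$,*

$$F(x)-F(\bar x)\ge c\|x-\bar x\|^p\quad\text{near }\bar x. \tag{6}$$

*Then the order is at least $\min\{2,\ kp/(2p-2)\}$.*

*Proof.* For $x\in B$, let $S_x=\{x':Q_x(x')+h(x')\le0\}$. This closed convex set contains $0$ and all solutions of the subproblem. Since $h\ge0$, Lemmas 1 and 2 give

$$c\|z'\|^2\le F(x')\le C\,\mathcal E(x,x')\qquad\text{for }x'\in S_x\cap B. \tag{7}$$

If $B$ has radius $R$, then $\mathcal E\le3R\|z\|^2$. Shrink $R$, independently of $h$, until (7) implies $\|z'\|\le\|z\|/2$.

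By lower semicontinuity and admissibility, $F$ is bounded away from zero on $\partial B$. For small $\|z\|$, (7) therefore shows that $S_x$ misses $\partial B$. By convexity $S_x\subset B$, so the subproblem has solutions and they all satisfy (7).

By induction the run stays in $B$ and $\|z_{t+1}\|\le\|z_t\|/2$. Then (7) gives $\Delta_t\to0$. Every cluster point minimizes $F$, so $x_t\to0$.

Recall that $\|z_t\|^2\le C\Delta_t$. Part (a) follows from (7) and the bound $\mathcal E(x_t,x_{t+1})\le\|z_t\|^2(\|x_t\|^2+\|x_{t+1}\|)$. Part (b) follows from $\mathcal E(x_t,x_{t+1})\le3\|z_t\|^\ell$.

For (c), substitute (6) into (7) to get

$$\Delta_{t+1}\le C\big(\Delta_t^2+\Delta_t^{\ell-1+2/p}+\Delta_t^{\ell/2}\Delta_{t+1}^{1/p}\big).$$

According to which term is largest, $\Delta_{t+1}\le C\Delta_t^\omega$ with $\omega$ equal to $2$, $\ell-1+2/p$, or $\ell p/(2p-2)$. The middle exponent exceeds $2$ when $\ell\ge3$, and it is at least the last one when $\ell=2$. Finally, $\min\{2,\ell p/(2p-2)\}=\min\{2,kp/(2p-2)\}$. $\square$

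Three remarks follow from the theorem and its proof.

- Uniqueness enters (b) only to keep the run in $B$. That part holds whenever all minimizers lie in the interior of $B$.
- By the Łojasiewicz inequality, every admissible semialgebraic $h$ satisfies (6) for some $p$. Such regularizers always give an order above one when $k\ge2$.
- An Armijo search with parameter below $1/2$ accepts the unit steps for large $t$. The actual decrease is $(1-o(1))\Delta_t$, while the decrease predicted by linearizing $f$ is at most $h(x_t)+2f(x_t)+o(\|z_t\|^2)\le(2+o(1))\Delta_t$.

Part (a) gives no explicit rate for $k=2$. The next theorem gives one for a class that contains the square-root loss.

**Theorem 2** (Explicit Rate). *Let $k=2$. Suppose that $\mathcal N$ is an orthogonal sum $\mathbb Rv\oplus\mathcal N_0$, that the normalized $f$ is invariant along $\mathcal N_0$, and that $G_v$ is positive definite on $\mathcal T$. Then every run in Theorem 1 satisfies $\Delta_t\le(C/t)^t$ for $t\ge1$, where $C$ may depend on the run.*

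*Proof.* If some $z_t=0$, then (7) shows that all later iterates are $0$. Otherwise, take $\|v\|=1$ and set

$$d_t=\langle x_{t+1}-x_t,v\rangle,\qquad s_t=g(x_{t+1})+\rho_{t+1}\in\partial F(x_{t+1}).$$

By invariance, $s_t\perp\mathcal N_0$. Lemma 1 and Theorem 1(a) give

$$\Pi_{\mathcal T}s_t=\big(H_{zz}(x_{t+1})-H_{zz}(x_t)\big)z_{t+1}-d_tH_{zy}(x_t)v+O(\|z_t\|^2)=O\big(\|z_t\|(\|z_t\|+|d_t|)\big),$$

$$\langle s_t,v\rangle=-\tfrac12z_t^TG_vz_t+z_t^TG_vz_t+o(\|z_t\|^2)=\lambda_t\|z_t\|^2,$$

where $\lambda_t\asymp1$ for large $t$. Also $\|z_{t+1}-z_{t+2}\|\le C\sqrt{\Delta_{t+1}}$. For large $t$, the subgradient inequality now yields

$$\tfrac12\Delta_{t+1}\le\Delta_{t+1}-\Delta_{t+2}\le\langle s_t,x_{t+1}-x_{t+2}\rangle\le C\|z_t\|(\|z_t\|+|d_t|)\sqrt{\Delta_{t+1}}-\lambda_t\|z_t\|^2d_{t+1}.$$

By Young's inequality,

$$\frac{\Delta_{t+1}}{4\|z_t\|^2}+\lambda_td_{t+1}\le C(\|z_t\|^2+d_t^2). \tag{8}$$

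Since $d_t\to0$, this implies $(d_{t+1})_+\le C\|z_t\|^2+|d_t|/4$ for large $t$. Using $|d|=2d_+-d$, we get

$$|d_{t+1}|\le C\|z_t\|^2+\tfrac12|d_t|-d_{t+1}.$$

The partial sums of $d_t$ telescope and are bounded, and $\|z_t\|$ decays geometrically. Hence $\sum|d_t|<\infty$.

Returning to (8) and using $\|z_t\|^2\le C\Delta_t$, we find that $S=\sum_{t\ge1}\Delta_{t+1}/\Delta_t$ is finite. The arithmetic–geometric mean inequality gives $\Delta_{t+1}\le\Delta_1(S/t)^t$, which implies the claim. $\square$

## 4 Matching Lower Bounds

We choose a slowly converging sequence first and then build a regularizer for which it is a run. The following lemma says when this is possible.

**Lemma 3** (Interpolation). *Let $x_t\to0$ in $B$, define $\rho_t$ by (4), and let $\gamma_t>0$ be nonincreasing. Suppose that for all $t\ge1$,*

$$\langle\rho_t,x_j-x_t\rangle+2\gamma_t\le\begin{cases}0,&j>t,\\ \gamma_j,&1\le j<t.\end{cases} \tag{9}$$

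*Then there is a finite admissible $h$ with $h(x_t)=\gamma_t$ for $t\ge1$, such that $(x_t)$ is the only run from $x_0$. If $\gamma_t\ge c\|x_t\|^p$ for some $p\ge2$, then $h$ can also be chosen to satisfy (6).*

The next lemma supplies such sequences for every loss of index two or three.

**Lemma 4.** *Let $k\in\{2,3\}$. There are unit vectors $v\in\mathcal N$ and $w\in\mathcal T$ such that*

$$a(u)=\tfrac1{k!}D^kf(uv)[w,\dots,w]$$

*has $a'(u)>0$ for small $u>0$. One can arrange $a'(0)>0$ if $k=3$, or if some $G_{v'}$ with $v'\in\mathcal N$ is nonzero.*

*Let $\epsilon>0$ be sufficiently small, and let $u_t$ decrease strictly to $0$ with $u_0\le\epsilon$. Suppose that*

$$0<r_t\le\epsilon a'(u_t),\qquad r_t^4\le r_{t+1}^2\le\epsilon\,r_t^k\,a'(u_t)(u_{t+1}-u_{t+2}). \tag{10}$$

*Then $x_t=r_tw+u_tv$ and $\gamma_t=r_t^2$ satisfy the hypotheses of Lemma 3.*

For the resulting run, $\Delta_t=f(x_t)+r_t^2\asymp r_t^2$.

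**Theorem 3** (Lower Bounds). *In each case below there are a finite admissible $h$ and a run converging to $\bar x$, with unique subproblem solutions, that have the stated property.*

*(a) If $k=1$, then $\lim\Delta_{t+1}/\Delta_t\ge16/81$.*

*(b) If $k=2$, then $\Delta_t=t^{-(1+o(1))t}$.*

*(c) If $k=3$, then $\log\Delta_{t+1}/\log\Delta_t\to3/2$.*

*(d) Let $k=3$, or let $k=2$ with some $G_v\ne0$. Given $p\ge2$ with $\omega=kp/(2p-2)\le2$, condition (6) holds and $\Delta_{t+1}\asymp\Delta_t^\omega$.*

*(e) Let $k=2$ with some $G_v$ indefinite. Given any positive sequence $\eta_t\to0$, we have $\Delta_{t+1}\ge\eta_t\Delta_t>0$ for all large $t$.*

*Proof.* **(a)** The function $f$ does not vanish identically on $\mathcal N$ near $0$. Otherwise those points would minimize $f$, and $g$ would vanish there. So for some unit $v\in\mathcal N$ we have $f(uv)=cu^n(1+O(u))$, with $n\ge4$ even.

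Take $h(x)=\operatorname{dist}(x,\mathbb Rv)$. For small $u\ne0$, the model at $uv$ is strictly convex on $\mathbb Rv$. Its minimizer on that line is $u^+v$, where

$$u^+=\Big(\frac{n-2}{n-1}+O(u)\Big)u.$$

The model gradient at $u^+v$ is orthogonal to $v$ and has norm less than one. Hence $u^+v$ is the unique solution of the subproblem. The ratio of successive gaps tends to $((n-2)/(n-1))^n\ge16/81$.

**(b), (c)** Apply Lemma 4 with

$$u_t=\frac{\epsilon}{\log(t+3)},\qquad\theta_t^2=\epsilon a'(u_t)(u_{t+1}-u_{t+2}),\qquad r_{t+1}=\theta_tr_t^{k/2}.$$

By analyticity, $a'(u)\asymp u^j$ for some integer $j\ge0$. Thus $a'(u_t)=t^{o(1)}$ and $\theta_t^2=t^{-1+o(1)}$.

We have $r_t\le r_0\prod_{s<t}\theta_s$, which decays faster than any power of $t$. For small $r_0$, it follows that $r_t\le\min\{\epsilon a'(u_t),\theta_t^2\}$ for all $t$. This gives (10).

If $k=2$, then $r_t^2=r_0^2\prod_{s<t}\theta_s^2=t^{-(1+o(1))t}$. If $k=3$, then $|\log r_t|$ grows exponentially, so $\log r_{t+1}/\log r_t\to3/2$.

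**(d)** Here $a'(0)>0$. Choose $\epsilon$ so small that $a'\ge a'(0)/2$ on $[0,\epsilon]$, and put

$$K=\frac4{\epsilon a'(0)},\qquad r_{t+1}=r_t^\omega,\qquad u_t=Kr_t^{2/p}.$$

Since $1<\omega\le2$, a small $r_0$ ensures $u_0\le\epsilon$, $\ u_{t+1}\le u_t/2$, $\ r_t\le\epsilon a'(u_t)$ and $r_t^2\le r_{t+1}$. The last expression in (10) is then at least $r_t^kr_{t+1}^{2/p}=r_{t+1}^2$. Finally $\|x_t\|^p\le(K+1)^pr_t^2$, so Lemma 3 also provides (6).

**(e)** Take $\|v\|=1$ and write $G=G_v$. Choose unit vectors $w_\pm\in\mathcal T$ with $w_+^TGw_+>0>w_-^TGw_-$. After a small perturbation, $\beta=|w_+^TGw_-|>0$. For small $\epsilon$, define

$$\epsilon_t=\epsilon\min\Big\{1,\ \max\big\{2^{-t},\ \sup_{s\ge t}\eta_s^{1/4}\big\}\Big\},\qquad u_t=(-1)^t\epsilon_t,\qquad r_0=\epsilon^2,\qquad r_{t+1}=\epsilon\,\epsilon_tr_t.$$

Let $w_t=\pm w_-$ for even $t$ and $w_t=\pm w_+$ for odd $t$. Choose the signs successively so that $u_t\,w_{t+1}^TGw_t>0$. Set $x_t=r_tw_t+u_tv$ and $\gamma_t=r_t^2$.

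We have $r_t\le\epsilon\,\epsilon_t$ and $\epsilon_t\le|u_t-u_{t+1}|\le2\epsilon_t$. Lemma 1 therefore gives

$$\Pi_{\mathcal T}\rho_{t+1}=(u_t-u_{t+1})\,r_t\,\big(Gw_t+O(\epsilon)\big),\qquad\langle\rho_{t+1},v\rangle=r_t^2\big(\tfrac12w_t^TGw_t+O(\epsilon)\big).$$

Let $j>t+1$. The number $\langle\rho_{t+1},v\rangle$ has the sign of $u_{t+1}$, and so does $u_{t+1}-u_j$ unless it is zero. Also $z_{t+1}-z_j=r_{t+1}(w_{t+1}+O(\epsilon))$. Hence

$$\langle\rho_{t+1},x_{t+1}-x_j\rangle\ge\frac\beta2\,\epsilon_tr_tr_{t+1}=\frac{\beta}{2\epsilon}r_{t+1}^2\ge2\gamma_{t+1}.$$

For $j\le t$, the same expansions give $\langle\rho_{t+1},x_j-x_{t+1}\rangle+2\gamma_{t+1}\le C\epsilon r_j^2\le\gamma_j$.

Lemma 3 applies, and $\Delta_{t+1}/\Delta_t\ge c\,\epsilon^2\epsilon_t^2\ge\eta_t$ for large $t$. $\square$

The tail of a run is again a run, so each of these behaviors occurs from starting points arbitrarily close to $\bar x$.

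## 5 Necessity of a Constant Nullspace

We now let the solution vary. A constant nullspace is the same as CNSC on compact sets, up to a linear term in $f$. Each part of the following theorem is therefore a converse to [1, Theorem 3]. The last part does not assume analyticity.

**Theorem 4** (Converse to the CNSC Theorem). *Let $f$ be convex on an open convex set $U$. Each of the following implies that $\ker H(x)$ is constant on $U$.*

*(a) $U=\mathbb R^d$, $f$ is analytic, and for every $\bar x$ and every admissible $h$, all runs converging to $\bar x$ are superlinear.*

*(b) $f$ is analytic, $H$ has constant rank, and for every $\bar x\in U$ and every admissible $h$, all runs converging to $\bar x$ have order greater than one.*

*(c) $U=\mathbb R^d$, and $f$ is $C^2$ and bounded below. Let $\mathcal T$ be the smallest subspace such that $f$ depends only on $\Pi_{\mathcal T}x$. For every $h$ and every minimizer $\bar x$, there is $C$ such that all steps $x\mapsto x^+$ taken near $\bar x$ satisfy $\|\Pi_{\mathcal T}(x^+-\bar x)\|\le C\|\Pi_{\mathcal T}(x-\bar x)\|^2$.*

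*Proof.* We use the fact that a finite convex function on $\mathbb R^d$ which is affine on a line is affine, with the same slope, on every parallel line [12, §8].

**(a)** By Theorem 3(a), $k\ge2$ everywhere. If $H(\bar x)v=0$, then $g(\bar x+uv)$ is constant for small $u$, and hence for all $u$ by analyticity. So $f$ is affine on every line in direction $v$, and $H(x)v=0$ for all $x$.

**(b)** By Theorem 3(a) and (b), $k\ge3$ everywhere. Thus $D^3f(x)[v,\cdot,\cdot]=0$ whenever $H(x)v=0$.

Let $P(x)$ be the orthogonal projector onto $\ker H(x)$, which is smooth because the rank is constant. Let a prime denote any directional derivative. Symmetry of $D^3f$ gives $H'P=0$. Differentiating $HP=0$ then gives $HP'=0$, so $P'=PP'$.

Since $P'$ is symmetric, $P'=PP'P$. Differentiating $P^2=P$ shows that $PP'P=0$. Hence $P$ is constant.

**(c)** We always have $\mathcal T^\perp\subset\ker H(x)$. Suppose that $H(x)v=0$ for a unit vector $v\in\mathcal T$, and let $\phi(u)=f(x+uv)$. If $\phi$ were affine, it would be constant and $f$ would be invariant along $v$, contrary to the choice of $\mathcal T$. After shifting and possibly reflecting $u$, we may therefore assume that $\phi''(0)=0$ and $\phi''>0$ on some interval $(0,\epsilon)$.

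Let $h(x+uv)=-\phi'(0)u$, with $h=+\infty$ off this line. Then $u=0$ is a minimizer. With $\chi=\phi'-\phi'(0)$, the hypothesis gives $u-\chi(u)/\chi'(u)\le Cu^2$.

For small $u>0$, this implies $\chi'/\chi\le1/u+2C$. So $e^{-2Cu}\chi(u)/u$ is positive and nonincreasing. But its limit as $u\downarrow0$ is $\phi''(0)=0$, a contradiction. $\square$

## 6 Examples

**Square-root loss.** For the loss in (3), let $\mathcal N_0=\ker A$ and take $v\perp\ker A$ with $Av=-e$. Then $H(\bar x+uv)=H(\bar x)/(1-u)$. So $k=2$, and $G_v=H(\bar x)$ is positive definite on $\mathcal T$. By Theorems 2 and 3(b), the worst asymptotic rate over admissible regularizers is exactly $t^{-(1+o(1))t}$. Accuracy $\varepsilon$ then takes

$$(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

iterations, compared with $O(\log\log(1/\varepsilon))$ under CNSC.

**Two noise levels.** Let $f=\|A_1x-b_1\|+\|A_2x-b_2\|$, as in calibrated multivariate regression [16]. Assume that the stacked design has full row rank, that each block has at least two rows, and that both residuals $e_1,e_2$ are nonzero. Again $k=2$. Choose $v$ with $A_1v=e_1$ and $A_2v=-e_2$. Then $G_v$ is the difference of the two Hessians, which is indefinite. Prox-Newton is superlinear for every admissible regularizer, but by Theorem 3(e) it can be arbitrarily close to linear.

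**Indices three and four.** On a small square around $0\in\mathbb R^2$, let

$$f_3=z^2+z^3y+3z^4y^2,\qquad f_4=z^2+z^4y^2.$$

Their Hessian determinants are $z^4(3-108zy-360z^2y^2)$ and $z^4(4-40z^2y^2)$, and their second derivatives in $z$ are positive, so both are convex. The function $f_3$ has index three at $0$, and thus worst-case order $3/2$. The function $f_4$ has index at least four at every point, although its nullspace is not constant. So the assumptions on the domain and the rank in Theorem 4(a) and (b) cannot both be dropped.

**Nuclear norm.** A standard regularizer can already lose quadratic convergence. Parametrize symmetric $2\times2$ matrices by $\tau=X_{11}+X_{22}$ and $\zeta=(X_{11}-X_{22},\,2X_{12})$, so that $\|X\|_*=\max\{|\tau|,\|\zeta\|\}$. Consider

$$\min_X\ \big\|(2-\tau,\ \zeta_1-\tau,\ \zeta_2-\tau+1)\big\|+\|X\|_*. \tag{11}$$

**Proposition 1.** *Problem (11) has the unique solution $\bar X=\operatorname{diag}(1,0)$. Every run from a positive semidefinite $X_0\ne\bar X$ close enough to $\bar X$ satisfies $\Delta_{t+1}\asymp\Delta_t^{4/3}$.*

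*Proof.* The method is affine invariant, so we use the coordinates $u=\tau-1$ and $z=(\zeta_1-\tau,\ \zeta_2-u)$. Near $0$, the normalized functions are

$$f=\sqrt{(1-u)^2+\|z\|^2}-(1-u),\qquad h=(\|\zeta\|-\tau)_+,$$

and

$$\|\zeta\|^2-\tau^2=2(1+u)z_1+z_1^2+(u+z_2)^2. \tag{12}$$

By (12), $u^2\le C(h+\|z\|)\le C\sqrt F$. Thus $0$ is the unique minimizer and (6) holds with $p=4$. Here $k=2$ and $G_v=I$ on $\mathcal T$, so Theorem 1(c) gives the upper bound.

For the lower bound, take a small $x\ne0$ with $h(x)=0$, which means that $X$ is positive semidefinite. Then $F(x)\asymp\|z\|^2$ and $u^2\le C\|z\|$.

The next iterate $x^+$ and its subgradient (4) are also small. Wherever $h>0$ near $0$, $h$ is differentiable with $\partial h/\partial z_1$ close to one. Hence $h(x^+)=0$.

Let $x'$ have coordinates $u'=s$ and $z'=(-s^2,0)$, for small $s>0$. By (12), $h(x')=0$. Lemma 1 gives

$$Q_x(x')\le-\tfrac13\|z\|^2s+C\big(\|z\|^{3/2}s^2+\|z\|s^3+s^4\big).$$

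Taking $s$ to be a small fixed multiple of $\|z\|^{2/3}$ yields $Q_x(x^+)\le Q_x(x')\le-c\|z\|^{8/3}$. On the other hand, (5) gives $Q_x(x^+)\ge-C(\|z\|^3+\|z\|^2|u^+|)$.

Therefore $|u^+|\ge c\|z\|^{2/3}$, and $F(x^+)\ge c|u^+|^4\ge cF(x)^{4/3}$. Induction completes the proof. $\square$

# Appendix

## A Proof of Lemma 1

Since $k\ge2$, both $g$ and $f$ vanish on $\mathcal N$ near $0$. The block $H_{zz}(0)$ is positive definite, so $H_{zz}\succeq mI$ on a small ball. Taylor's formula between $y$ and $z+y$ gives the rest of part 1.

Let $E(z,y)=f(z+y)-f(z)$. By the definition of $k$, $D_z^iE(0,y)=0$ for all $i<\ell$ and all small $y$. These identities persist under differentiation in $y$. Taylor's formula in $z$ gives

$$\|D_z^iD_y^jE(z,y)\|\le C\|z\|^{\ell-i}\qquad(i\le1,\ j\le2).$$

For $j\ge1$ these are derivatives of $f$, which proves part 2.

The function $x\mapsto\langle g(x),v\rangle$ and its gradient $H(x)v$ both vanish on $\mathcal N$ near $0$. Differentiating the gradient along $\mathcal N$ shows that $G_v$ vanishes on $\mathcal N$. The Hessian of this function is $G_v+O(\|x\|)$, so expansion around $y$ gives part 3. $\square$

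## B Proof of Lemma 2

Let $b=g(x)-H(x)x$. By Lemma 1,

$$\|b_z\|\le C(\|z\|^2+\|z\|^{\ell-1}\|y\|),\qquad\|b_y\|\le C\|z\|^\ell.$$

Since $H_{yy}\succeq0$,

$$Q_x(x')\ge\frac m2\|z'\|^2-\big(\|b_z\|+\|H_{zy}\|\|y'\|\big)\|z'\|-\|b_y\|\|y'\|.$$

Apply Young's inequality to the middle term. The result follows because $\|H_{zy}\|^2\|y'\|^2\le C\|z\|^{2\ell-2}\|y'\|^2\le C\|z\|^\ell\|y'\|$. $\square$

## C Proof of Lemma 3

Define

$$L_t(x)=\gamma_t+\langle\rho_t,x-x_t\rangle+\gamma_t\|x-x_t\|,\qquad\psi(x)=\sup_{t\ge1}\ \gamma_t\Big(\|x\|-\sup_{j\ge t}\|x_j\|\Big)_+.$$

The function $\psi$ is convex, vanishes only at $0$, and satisfies $\psi(x_j)\le\gamma_j$. If $\gamma_t\ge c\|x_t\|^p$, use $\psi=c\|\cdot\|^p$ instead, which has the same properties.

Let $h=\max\{\psi,\ \sup_{t\ge1}L_t\}$. This function is convex, and it is finite because the $\rho_t$ are bounded.

Since $B$ has diameter at most one, (9) gives $L_t(x_j)\le\gamma_j$ for all $j\ge1$. Letting $j\to\infty$ in (9) gives $L_t(0)\le0$. Hence $h(x_t)=\gamma_t$ and $h(0)=0$. As $F\ge\psi$, the regularizer is admissible, and (6) holds with the second choice of $\psi$.

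Finally, $\nabla Q_{x_{t-1}}(x_t)=-\rho_t$ and $h\ge L_t$. Therefore

$$Q_{x_{t-1}}(x)+h(x)\ge Q_{x_{t-1}}(x_t)+h(x_t)+\gamma_t\|x-x_t\|,$$

so $x_t$ is the unique solution of the subproblem. $\square$

## D Proof of Lemma 4

**Choice of directions.** Because $D^{k-1}f$ is constant on $\mathcal N$, the form $D^kf(y)$ vanishes whenever one of its arguments lies in $\mathcal N$. Its restriction to $\mathcal T$ must therefore vary with $y$. By polarization, there are unit vectors $v,w$ for which $a$ is not constant. By analyticity, $a'$ has a fixed nonzero sign for small $u>0$.

Let $\phi(r,u)=f(rw+uv)$. Its Taylor coefficients in $r$ below order $k$ do not depend on $u$, so

$$\phi_u=r^ka'(u)+O(|r|^{k+1}),\qquad\phi_{ru}=kr^{k-1}a'(u)+O(|r|^k),\qquad0\le\phi_{uu}=r^ka''(u)+O(|r|^{k+1}). \tag{13}$$

If $k=3$, the last relation for both signs of $r$ forces $a''=0$. Replacing $w$ by $-w$ if necessary makes $a'$ a positive constant.

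If $k=2$, the same relation gives $a''\ge0$. If $a'$ is negative for small $u>0$, then $a'(0)<0$, and we replace $v$ by $-v$. When some $G_v\ne0$, we start from that $v$ and a vector $w$ with $w^TG_vw\ne0$, and obtain $a'(0)>0$.

**Verification of (9).** The constants below do not depend on $\epsilon$. From (10), $r_t\le C\epsilon$ and $r_t^2\le r_{t+1}\le C\epsilon r_t$. In particular $x_t\to0$ in $B$ and $\gamma_t$ decreases. With all derivatives evaluated at $(r_t,u_t)$, (4) gives

$$\langle\rho_{t+1},w\rangle=(r_t\phi_{rr}-\phi_r)-r_{t+1}\phi_{rr}+(u_t-u_{t+1})\phi_{ru},$$

$$\langle\rho_{t+1},v\rangle=-\phi_u+(r_t-r_{t+1})\phi_{ru}+(u_t-u_{t+1})\phi_{uu}.$$

By Lemma 1, $r_t\phi_{rr}-\phi_r=O(r_t^2)$. Since $r_t\le\epsilon a'(u_t)$, the first two expansions in (13) have relative error $O(\epsilon)$. In particular $\phi_{ru}>0$. For small $\epsilon$ we obtain

$$-Cr_{t+1}\le\langle\rho_{t+1},w\rangle\le C\epsilon r_t,\qquad\tfrac12r_t^ka'(u_t)\le\langle\rho_{t+1},v\rangle\le Cr_t^2.$$

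For $j>t+1$, the lower bounds and (10) give

$$\langle\rho_{t+1},x_{t+1}-x_j\rangle\ge-Cr_{t+1}^2+\tfrac12r_t^ka'(u_t)(u_{t+1}-u_{t+2})\ge\Big(\frac1{2\epsilon}-C\Big)r_{t+1}^2\ge2\gamma_{t+1}.$$

For $j\le t$, the upper bounds and $u_j\le\epsilon$ give

$$\langle\rho_{t+1},x_j-x_{t+1}\rangle+2\gamma_{t+1}\le C\epsilon r_tr_j+C\epsilon r_t^2\le\gamma_j.$$

These are the two cases of (9). $\square$
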